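\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\dL}{d\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ctrl}{\textit{ctrl}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parallel Composition of Interfering Computer-Controlled Systems: Near-Tight Controllability Bounds and a Four-Thirds Law for Constant-Rate Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The components of a Computer-Controlled System come with timing bounds that say how slowly their controllers may react. If the plants do not interfere, the bound of a parallel composition is the minimum of the bounds of its components. We determine what replaces the minimum when they do interfere, for constant-rate plants with $n$ tanks and $m$ on/off pumps. Each pump has its own controller. The controllers share their information and a common reactivity, and an adversary chooses when they run. They must keep all levels in range for every subset of pumps in service and all duty cycles in $[\eta,1-\eta]$. For every such plant, an explicit determinant gives the largest tolerable reactivity $\Delta$ up to a factor $O(\log^7(2mn/\eta))$. Up to the same factor, the best composition law in terms of the component bounds $\Delta_i$ is $\Delta^{-4/3}=\sum_i\Delta_i^{-4/3}$, and tank networks without parallel pumps obey a local sum-of-squares law.
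\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{computer-controlled system} (CCS), software regulates a physical process by acting on it from time to time, for instance by switching the pumps of a water plant. Lunel, Mitsch, Boyer and Talpin~\cite{LMBT} describe the timing of such a system by two numbers. The \emph{reactivity} $\delta$ bounds the time between two runs of a controller, and the \emph{controllability} $\Delta$ bounds the reactivity that the plant tolerates. Plants that do not interfere compose by the law $\Delta=\min_i\Delta_i$. Interference, and controllers that take their timing into account, are left there as future work.

With interference, the minimum law fails. Suppose that many pumps act on the same tanks. If each controller only looks after its own pump, the errors may add up, which leads to the law $\Delta^{-1}=\sum_i\Delta_i^{-1}$. Better controllers make the errors cancel. However, parallel controllers cannot switch two pumps at the same instant, because they do not choose when they run. Frequent switching therefore lets the scheduler disturb the levels, and rare switching lets the levels drift.

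We solve this trade-off, up to logarithmic factors, for constant-rate plants with on/off actuators. This class contains the water tanks of~\cite{LMBT}. A plant is a matrix $B\in\R^{n\times m}$ whose column $b_i$ is the effect of pump $i$ on the $n$ levels, and every level must stay in $[-1,1]$. Let $\Delta(B)$ be the largest common reactivity for which safe controllers exist, whichever pumps are in service and whichever duty cycles in $[\eta,1-\eta]$ they have. The controllers may share all their information. Define
\begin{equation}\label{eq:Lambda}
\Lambda(B)=\max_{\|\varphi\|_1\le1}\ \max_{|I|=|S|=k\ge1}\ k\,\Big(|\det B_{I,S}|\prod_{i\in S}|\ip{\varphi}{b_i}|\Big)^{1/k},
\end{equation}
where $B_{I,S}$ is the submatrix with rows $I$ and columns $S$. Our main result (Thms.~\ref{thm:upper} and~\ref{thm:lower}) is that there are absolute constants $c,C>0$ such that, for every plant,
\begin{equation}\label{eq:main}
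\frac{c}{\log^7(2mn/\eta)\,\sqrt{\Lambda(B)}}\ \le\ \Delta(B)\ \le\ \frac{C}{\sqrt{\Lambda(B)}}\enspace.
\end{equation}

Two composition laws follow, both up to the factor in~\eqref{eq:main}. Components with bounds $\Delta_i$ can always be composed with
\[
\Delta^{-4/3}=\sum\nolimits_i\Delta_i^{-4/3},
\]
and for all values $\Delta_i$ there is a plant that allows no more (Thm.~\ref{thm:43}). Like the minimum, this law is commutative and associative. If the pumps are the edges of a network without parallel edges, then $\Delta$ is determined by a sum of squared flows around a single tank (Thm.~\ref{thm:net}).

Sec.~\ref{sec:background} recalls the notation and three known results. Sec.~\ref{sec:ccs} defines the model and proves the right inequality of~\eqref{eq:main}. Sec.~\ref{sec:parallel} constructs the controllers: it rounds duty cycles (Sec.~\ref{subsec:rounding}), builds a nominal schedule (Sec.~\ref{subsec:nominal}), executes it under adversarial timing (Secs.~\ref{subsec:jitter} and~\ref{subsec:full}), and derives the composition laws (Sec.~\ref{subsec:laws}).

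\section{Hybrid Programs and Discrepancy}
\label{sec:background}

We write models as hybrid programs of differential dynamic logic ($\dL$~\cite{Platzer}). These are built from assignments $x:=\theta$, tests $?\phi$, and evolutions $\{x'=\theta\ \&\ H\}$ of any duration inside the domain $H$. They are combined by sequencing ($;$), non-deterministic choice ($\cup$) and repetition ($^*$). A program is safe if all its runs stay in the safe set. Our arguments are semantic and do not use the proof calculus.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The factorization norm $\gamma_2(V)$ of a matrix is the least $\gamma$ such that $V=XY$, where the rows of $X$ have Euclidean norm at most $\gamma$ and the columns of $Y$ have Euclidean norm at most $1$. We use three known results.

\begin{proposition}[Restricted invertibility~\cite{SS}]\label{prop:ri}
Let $W$ be a $j\times k$ matrix with orthonormal rows. There is a set of at least $j/8$ columns such that $\|Wv\|_2^2\ge\frac{j}{4k}\|v\|_2^2$ for all $v$ supported on this set.
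\end{proposition}

The theorem of~\cite{SS} with $\epsilon=1/2$ gives $\lfloor j/4\rfloor$ columns, and for $j<4$ the longest column suffices.

\begin{proposition}[Partial coloring~\cite{RR}]\label{prop:pc}
Let $\mathcal K\subseteq\R^N$ be symmetric and convex with standard Gaussian measure at least $e^{-3N}$, and let $y\in[0,1]^N$. There is $\xi\in C\mathcal K$ such that $y+\xi$ lies in $[0,1]^N$ and has at least $N/2$ entries in $\{0,1\}$.
\end{proposition}

\begin{proposition}[Dual form of $\gamma_2$~\cite{LSS}]\label{prop:dual}
The norm $\gamma_2(V)$ is the maximum, over probability vectors $w,w'$, of the sum of the singular values of $\diag(w)^{1/2}\,V\diag(w')^{1/2}$.
\end{proposition}

\section{Interfering Computer-Controlled Systems}
\label{sec:ccs}

We use the program shape that~\cite{LMBT} gives to several reactive controllers running in parallel. We place no restriction on which pumps affect which tanks.

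\subsection{Modeling}
\label{subsec:modeling}

\subsubsection{Plant.}
Fix a \emph{margin} $\eta\in(0,\frac12]$. Pump $i$ has a state $u_i\in\{0,1\}$. Constant supplies and demands balance the tanks when pump $i$ runs for a fraction $p_i$ of the time, its \emph{duty cycle}.

\begin{definition}[Constant-Rate Plant]
A \emph{plant} is a matrix $B=(b_{ri})\in\R^{n\times m}$ with nonzero columns $b_1,\dots,b_m$. An \emph{operating point} consists of a set $S$ of pumps in service and duty cycles $p_i\in[\eta,1-\eta]$ for $i\in S$. The \emph{surplus} $z_i$ of pump $i\in S$ evolves by $z_i'=u_i-p_i$, and $z_i=0$ for $i\notin S$. The vector of \emph{levels} is $x=Bz$. A state is \emph{safe} if $\|x\|_\infty\le1$.
\end{definition}

\begin{example}[Water tanks]\label{ex:hub}
The tank of~\cite{LMBT} has a level $wl\in[3,7]$, inflow $0$ or $1$, and outflow $0.75$. With $x=(wl-5)/2$, it is the plant $B=(\frac12)$ at duty cycle $\frac34$. The \emph{hub} is a plant with a central tank and $m$ outer tanks, in which pump $i$ moves water from the center to tank $i$. Its levels are $x_0=-\sum_iz_i$ and $x_i=z_i$.
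\end{example}

\subsubsection{Controllers.}
Controller $\ctrl_i$ writes $u_i$. We allow it to be any deterministic function of $B$, $\delta$, the operating point and the history of the run, including the times and decisions of the other controllers. The initial value of $u$ is chosen together with the controllers.

\subsubsection{Full system.}
Each controller has a time stamp $\tau_i$. Initially $t=\tau_i=0$ and $z=0$. The system is
\[
\Big(\big\{z_i'=u_i-p_i\ (i\in S),\ t'=1\ \&\ \bigwedge_{i\in S}t\le\tau_i+\delta\big\}\ \cup\ \bigcup_{i\in S}\big(?t\le\tau_i+\delta;\ \ctrl_i;\ \tau_i:=t\big)\Big)^*.
\]
We call whoever resolves the non-determinism the \emph{scheduler}. It may invoke the controllers at any times and in any order, as long as none waits longer than $\delta$.

\begin{definition}[Controllability]\label{def:Delta}
The \emph{controllability} $\Delta(B)$ is the supremum of all $\delta$ such that every operating point has controllers that make the system safe. The controllability of component $i$ alone is $\Delta_i=\Delta(b_i)$.
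\end{definition}

In~\cite{LMBT}, the designer supplies a controllability bound together with a contract. Def.~\ref{def:Delta} asks for the best reactivity that any design tolerates, for the system and all its sub-compositions.

It is convenient to rescale time so that $\delta=1$. Let the \emph{excursion} $R(B)$ be the infimum of the bounds on $\|x\|_\infty$ that can be guaranteed at all operating points when $\delta=1$. Rescaling time rescales $x$ by the same factor, so $\Delta(B)=1/R(B)$.

\begin{example}[One pump]\label{ex:one}
Let $\delta=1$. Setting $u_i=1$ exactly when $z_i<0$ keeps $|z_i|\le1$. If $p_i=\frac12$ and the first invocation is at time $1$, then $|z_i(1)|=\frac12$. Hence $\Delta_i=\theta/\|b_i\|_\infty$, where $\theta\in[1,2]$ depends only on $\eta$.
\end{example}

\subsection{Limits on Controllability}
\label{subsec:limits}

The scheduler can separate the switches that push a linear combination of the levels up from those that push it down. This limits how often the pumps can switch.

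\begin{lemma}\label{lem:attack}
Let $\|\varphi\|_1\le1$ and $g_i=|\ip{\varphi}{b_i}|$. Suppose that numbers $\lambda_i\ge0$ satisfy $\|Bz\|_\infty^2\ge\sum_{i\in S}\lambda_iz_i^2$ for all $z$ supported on $S$. Then
\[
\sum_{i\in S}(\lambda_ig_i^2)^{1/3}\le24\,R(B)^{4/3}.
\]
\end{lemma}

\begin{proof}
Put the pumps of $S$ in service with $p_i=\frac12$, and take controllers that guarantee $\|x\|_\infty\le R$ for $\delta=1$. The scheduler acts at the times $h/2$ for $h=1,2,\dots$. For odd $h$, it invokes once each controller whose switch would not decrease $\ip{\varphi}{x'}$. For even $h$, it invokes once each controller whose switch would not increase it. A controller that is skipped keeps its state and is invoked half a time unit later, so this schedule is allowed.

Between two such times, $\ip{\varphi}{x'}$ is constant. Since $|\ip{\varphi}{x}|\le R$, it has absolute value at most $4R$. All switches at one time change it in the same direction, so their weights $g_i$ sum to at most $8R$. Let pump $i$ switch $N_i$ times in $[0,H]$, and put $\rho_i=(N_i+1)/H$. Then $\sum_ig_i\rho_i\le16R+\sum_ig_i/H$.

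On $[0,H]$, the surplus $z_i$ consists of at most $N_i+1$ linear pieces of slope $\pm\frac12$. A piece of length $l$ contributes at least $l^3/48$ to $\int z_i^2$. By convexity, the mean of $z_i^2$ over $[0,H]$ is at least $1/(48\rho_i^2)$. Therefore $\sum_i\lambda_i/\rho_i^2\le48R^2$. By H\"older's inequality,
\[
\sum_i(\lambda_ig_i^2)^{1/3}\le\Big(\sum_i\lambda_i/\rho_i^2\Big)^{1/3}\Big(\sum_ig_i\rho_i\Big)^{2/3}.
\]
Let $H\to\infty$ and note that $48\cdot16^2<24^3$.
\qed
\end{proof}

\begin{theorem}[Limit on Controllability]\label{thm:upper}
Every plant satisfies $\Delta(B)\le C/\sqrt{\Lambda(B)}$.
\end{theorem}

\begin{proof}
Let $\varphi,I,S,k$ attain $\Lambda=\Lambda(B)$ in~\eqref{eq:Lambda}, and let $g_i=|\ip{\varphi}{b_i}|>0$ for $i\in S$. The singular values $s_1\ge\dots\ge s_k$ of $A=B_{I,S}\diag(g)$ have geometric mean $\Lambda/k$. Since $(k!)^{1/k}\ge k/e$, some $j$ satisfies $j^2s_j\ge k\Lambda/e^2$.

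Let the rows of $W$ be the first $j$ right singular vectors of $A$, so that $\|Av\|_2\ge s_j\|Wv\|_2$. Let $S'\subseteq S$ be the set given by Prop.~\ref{prop:ri}. For $z$ supported on $S'$,
\[
\|Bz\|_\infty^2\ \ge\ \frac1k\big\|A\diag(g)^{-1}z\big\|_2^2\ \ge\ \frac{js_j^2}{4k^2}\sum_{i\in S'}\frac{z_i^2}{g_i^2}\enspace.
\]
Lemma~\ref{lem:attack} gives
\[
24\,R(B)^{4/3}\ \ge\ \frac j8\Big(\frac{js_j^2}{4k^2}\Big)^{1/3}\ \ge\ \frac18\Big(\frac{\Lambda^2}{4e^4}\Big)^{1/3},
\]
that is, $R(B)\ge c\sqrt\Lambda$.
\qed
\end{proof}

\begin{example}[Hub]\label{ex:hub2}
In the hub, every $\Delta_i$ lies in $[1,2]$. Let $\varphi$ select the central tank and let $I$ be the outer tanks. This gives $\Lambda\ge m$, so $\Delta=O(1/\sqrt m)$. The loss occurs at duty cycles $\frac12$, and it is caused by running the controllers in parallel. A single controller for all pumps could split them into two almost equal halves, run these in opposite phases, and tolerate $\delta=1$.
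\end{example}

\paragraph{Outlook.}
The scheduler of Lemma~\ref{lem:attack} is very simple: it acts at fixed times and watches one linear functional. Next, we show that no scheduler does better by more than a polylogarithmic factor.

\section{Parallel Composition}
\label{sec:parallel}

The quantity $\Lambda$ is homogeneous of degree two and does not grow when columns are deleted. Until the end of Sec.~\ref{subsec:full}, we may therefore assume that all pumps are in service, that $\delta=1$, and that $\Lambda(B)\le1$. Taking $k=1$ in~\eqref{eq:Lambda} shows that $|b_{ri}|\le1$. We fix a power of two $P=2^L\ge4mn$, whose value is chosen in Sec.~\ref{subsec:full}.

The \emph{load} of a vector $v\in\R^m$ is $\load(v)=\max_r\sum_i|b_{ri}||v_i|$. It measures the effect of $v$ on the levels when nothing cancels. The load of a set of pumps is the load of its indicator vector. The \emph{fractional load} of $y\in[0,1]^m$ is the load of $\{i:0<y_i<1\}$.

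\subsection{Rounding of Duty Cycles}
\label{subsec:rounding}

A decision that stays in force for a time $T$ may change the flows only by about $1/T$. We show that duty cycles can be rounded with this precision, except on a set of load about $T$. The reason is that sets of larger load have small minors.

\begin{definition}[Bundle]
A \emph{$T$-bundle} is a nonempty set $Q$ of pumps for which some row $r$, its \emph{witness}, satisfies $|b_{ri}|\ge T/|Q|$ for all $i\in Q$.
\end{definition}

\begin{lemma}\label{lem:minors}
\begin{enumerate}
\item[(i)] Every $k\times k$ minor of $B$ has absolute value at most $2^k$, and $\gamma_2(B)=O(L)$.
\item[(ii)] Let $A$ consist of $N$ columns of $B$, with repetitions allowed. Suppose that these columns can be partitioned into $T$-bundles, or that $T=1$. Then every $k\times k$ minor of $A$ has absolute value at most $(eN/(Tk))^k$.
\end{enumerate}
\end{lemma}

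\begin{proof}
Let $w$ be a probability vector on the rows, and put $\sigma_i=(\sum_rw_r^2b_{ri}^2)^{1/2}$. We claim that, for $|I|=|S|=k$,
\begin{equation}\label{eq:weights}
k\,\Big(|\det B_{I,S}|\prod_{i\in S}\sigma_i\Big)^{1/k}\le e\enspace.
\end{equation}
We may assume that the left side is positive. Let $\psi$ have independent centered Gaussian entries with standard deviations $w_r$. A standard Gaussian $g$ has $\E\ln|g|>-1$, so $\E\ln|\ip{\psi}{b_i}|\ge\ln\sigma_i-1$. Also $\E\ln\|\psi\|_1\le\ln\E\|\psi\|_1\le0$. Insert $\varphi=\psi/\|\psi\|_1$ in~\eqref{eq:Lambda}, take logarithms, and take expectations. This proves~\eqref{eq:weights}.

(i) Let $w$ be uniform on $I$. By Hadamard's inequality, $\prod_{i\in S}\sigma_i\ge k^{-k}|\det B_{I,S}|$. So~\eqref{eq:weights} gives $|\det B_{I,S}|\le e^{k/2}\le2^k$. Now let $s_k$ be the $k$-th singular value of $\diag(w)^{1/2}B\diag(w')^{1/2}$, for arbitrary probability vectors $w,w'$. By the Cauchy--Binet formula, $s_k^{2k}$ is at most the sum of the squared $k\times k$ minors of this matrix, which is at most $4^k/(k!)^2$. Hence $s_k\le2e/k$, and Prop.~\ref{prop:dual} gives $\gamma_2(B)\le2e(1+\ln m)$.

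(ii) Minors with a repeated column vanish. The case $T=1$ follows from (i). Otherwise, let $Nw_r$ be the total size of the bundles with witness $r$. If $i$ lies in a bundle $Q$ with witness $r$, then $\sigma_i\ge w_r|b_{ri}|\ge\frac{|Q|}N\cdot\frac T{|Q|}=\frac TN$. Apply~\eqref{eq:weights}.
\qed
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $A$ have $N$ columns and rows $a_r$. Suppose that for all $k$, its $k\times k$ minors have absolute value at most $(\kappa N/k)^k$. Then there is a positive semidefinite $N\times N$ matrix $G$ with $\det(\Id+G)\le e^{4\sqrt\kappa N}$ and $a_r^\top(\Id+G)^{-1}a_r\le1$ for all $r$.
\end{lemma}

\begin{proof}
For $w\ge0$, put $G=\sum_rw_ra_ra_r^\top$. The function $\ln\det(\Id+G)-\sum_rw_r$ attains its maximum, because its first term grows only logarithmically. At the maximum, $a_r^\top(\Id+G)^{-1}a_r\le1$, with equality whenever $w_r>0$. Hence $\sum_rw_r=\tr((\Id+G)^{-1}G)\le N$. By the Cauchy--Binet formula and $k^k\ge k!$,
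\begin{align*}
\det(\Id+G)&=\sum_{k\ge0}\ \sum_{|I|=|S|=k}(\det A_{I,S})^2\prod_{r\in I}w_r\\
&\le\sum_{k\ge0}\frac{(\kappa N)^{2k}}{(k!)^2}\cdot\frac{N^k}{k!}\cdot\frac{N^k}{k!}
=\sum_{k\ge0}\Big(\frac{(\sqrt\kappa N)^k}{k!}\Big)^4.
\end{align*}
The last sum is at most $e^{4\sqrt\kappa N}$.
\qed
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $T\ge1$ and $\mathcal T\subseteq\{0,\dots,P-1\}$, and let $y(t)\in[0,1]^m$ for $t\in\mathcal T$. Let $\mathcal F$ be a set of at most $P^2$ linear functionals on $(\R^m)^{\mathcal T}$. There is $\xi\in(\R^m)^{\mathcal T}$, vanishing on the integral entries of $y$, such that all $y(t)+\xi(t)$ lie in $[0,1]^m$ and:
\begin{enumerate}
\item[(a)] $\|B\sum_{s\le t}\xi(s)\|_\infty=O(L^5/T)$ for all $t$;
\item[(b)] $|f(\xi)|=O(L^2)\,\|f\|_2$ for all $f\in\mathcal F$;
\item[(c)] every $y(t)+\xi(t)$ has fractional load $O(TL^2)$, and is integral if $T=1$.
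\end{enumerate}
\end{lemma}

\begin{proof}
We proceed in rounds. Initially all fractional entries $(i,t)$ are \emph{live}.

If $T>1$, a round begins as follows. For each $t$, choose a maximal family of disjoint $T$-bundles among the live entries at $t$. The other live entries at $t$ are \emph{retired}: they stop being live and keep their values. The entries retired at $t$ in this round contain no $T$-bundle. So in each row, the $j$-th largest of their coefficients $|b_{ri}|$ is less than $T/j$, and their load is at most $T(1+\ln m)$. If $T=1$, nothing is retired.

Let $N$ entries remain live, and stop if $N=0$. The dyadic subintervals $D$ of $\{0,\dots,P-1\}$ form $L+1$ partitions. Let $A_D$ have a column $\frac{T}{e(L+1)^2}\,b_i$ for each live entry $(i,t)$ with $t\in D$, and let $N_D$ be the number of these entries. By Lemma~\ref{lem:minors}(ii), Lemma~\ref{lem:gauss} applies to $A_D$ with $\kappa=(L+1)^{-2}$ and gives a matrix $G_D$. Pad $A_D$ and $G_D$ with zeros so that they act on $\R^N$, and put $G=\sum_DG_D$. The function $\ln\det(\Id+\cdot)$ is subadditive on positive semidefinite matrices, so
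\[
\ln\det(\Id+G)\le\sum_D\frac{4N_D}{L+1}=4N\enspace.
\]

Consider the centered Gaussian with covariance $(\Id+G)^{-1}$. This covariance is dominated by $\Id$ and by every $(\Id+G_D)^{-1}$. So the rows of all $A_D$, and the normalized nonzero functionals $f/\|f\|_2$ for $f\in\mathcal F$, have variance at most $1$. There are at most $2P^2$ of these functionals. Hence the symmetric convex set $\mathcal K$ on which all of them have absolute value at most $C\sqrt L$ has probability at least $\frac12$. The density of this Gaussian is at most $\det(\Id+G)^{1/2}$ times the standard density. So $\mathcal K$ has standard Gaussian measure at least $\frac12e^{-2N}\ge e^{-3N}$.

Add to the live entries the vector given by Prop.~\ref{prop:pc}. At least half of them become integral and stop being live. This ends the round.

An initial segment of $\{0,\dots,P-1\}$ is a disjoint union of at most $L+1$ dyadic intervals. One round therefore contributes $O(L^{7/2}/T)$ to (a), $O(\sqrt L)\|f\|_2$ to (b), and $O(TL)$ to (c). There are $O(L)$ rounds, since we start with at most $mP$ live entries.
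\qed
\end{proof}

\subsection{Nominal Schedules}
\label{subsec:nominal}

We now build a schedule of $P$ steps that keeps the levels small and switches only a small load in each step. It must also remove a surplus $d$ left over from the previous schedule. For $\|d\|_\infty\le\eta P/2$, define the target
\[
\bar y(t)=p-\mu(t)\,d,\qquad\mu(t)=4\min(t,P-t)/P^2,\qquad0\le t\le P\enspace.
\]
We have $\int_0^P\mu=1$ and $0\le\mu\le2/P$, so $\bar y(t)\in[0,1]^m$. This is the only reason for the margin $\eta$.

\begin{lemma}[Nominal Schedule]\label{lem:block}
There is $u^*\in\{0,1\}^m$ with the following property. For every $d$ with $\|d\|_\infty\le\eta P/2$, there are $y(0),\dots,y(P)\in\{0,1\}^m$ with $y(0)=y(P)=u^*$ whose linear interpolation $y(t)$ and error $E(t)=\int_0^t(y-\bar y)$ satisfy:
\begin{enumerate}
\item[(a)] $\|BE(t)\|_\infty=O(L^6)$ for all $t\in[0,P]$;
\item[(b)] $\|E(P)\|_\infty=O(L^2\sqrt{mP})$;
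\item[(c)] $\load(y(h)-y(h-1))=O(L^4)$ for $h=1,\dots,P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_0$ be the power of two with $m<T_0\le2m$. For $T=T_0,T_0/2,\dots,1$ we define a function $y^T$ that is linear between consecutive multiples of $T$. Since $T_0$ divides $P/2$, we can take $y^{T_0}=\bar y$.

To obtain $y^T$, sample $y^{2T}$ at the multiples of $T$. Apply Lemma~\ref{lem:round} with parameter $T$ to the interior samples, with the functionals specified below. Apply it separately to the single sample at $0$, with no functionals, and use the same result at $P$. Interpolate linearly, and write $\xi$ for the changes to the samples. The choices at $0$ can be made independently of $d$. We put $y=y^1$ and $u^*=y^1(0)$. At every scale $T$, the values of $y^T$ at the multiples of $T$ have fractional load $O(TL^2)$. For $T=T_0$, this holds because all loads are at most $m$.

(a) At a multiple $t>0$ of $T$, scale $T$ changes $E(t)$ by
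\[
T\Big(\tfrac12\xi(0)+\sum\nolimits_{0<s<t}\xi(s)+\tfrac12\xi(t)\Big).
\]
Between two multiples, the change to $BE$ varies by at most $T\max_s\|B\xi(s)\|_\infty$. By Lemma~\ref{lem:round}(a), each of the at most $L$ scales changes $BE(t)$ by $O(L^5)$.

(b) For each pump $i$, put in $\mathcal F$ the sum of $\xi_i(s)$ over the interior samples. Its norm is at most $\sqrt{P/T}$. So scale $T$ changes $E_i(P)$ by $O(L^2\sqrt{PT})$. Sum over the scales.

(c) Let $V_T$ be the largest load of $y^T(t+T)-y^T(t)$ over the multiples $t$ of $T$. Then $V_{T_0}\le m<T_0$. Fix a row $r$ and a cell $[t,t+2T]$ of scale $2T$. We bound the contribution of each pump to row $r$ on the two halves of this cell, according to the values of $y^{2T}$ at the ends.
\begin{itemize}
\item The pumps that are fractional at some end contribute $O(TL^2)$ in total.
\item A pump with the same integral value at both ends stays constant.
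\item A pump that goes from one integral value to the other, in direction $\sigma_i=\pm1$, contributes $|b_{ri}|(\frac12\pm\sigma_i\xi_i(t+T))$ to the two halves.
\end{itemize}
Put in $\mathcal F$ the sum of $\sigma_i|b_{ri}|\xi_i(t+T)$ over the pumps of the third kind. Its squared norm is at most $V_{2T}$, because $|b_{ri}|\le1$. In total $|\mathcal F|\le m+nP\le P^2$. We obtain
\[
V_T\le\tfrac12V_{2T}+O(L^2)\sqrt{V_{2T}}+O(TL^2)\enspace.
\]
Let $v=\max_TV_T/T$. Divide by $T$ and sum over the scales. Since $\sum_TT^{-1/2}=O(1)$, this gives $v\le1+O(L^2)\sqrt v+O(L^3)$. Hence $V_1\le v=O(L^4)$.
\qed
\end{proof}

\subsection{Execution by Reactive Controllers}
\label{subsec:jitter}

A controller cannot switch at its nominal time. Switching at the first invocation after that time is not good enough, because the scheduler could align the delays of many switches. Instead, each controller starts to consider a switch early. At each invocation it either switches, which is earlier than planned, or waits, which postpones the plan. The two options act in opposite directions, and one of them is always harmless.

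\begin{lemma}[Jitter Compensation]\label{lem:jitter}
Consider $N$ switches with nominal times $\nu_j\ge3$. The scheduler offers opportunities to execute them, one offer at a time. Each switch gets an opportunity in every closed interval of length $1$. Let $V$ be a $q\times N$ matrix and put $Q=2q+3N$. There is a deterministic online rule that executes each switch $j$ at an opportunity $\nu_j+\varepsilon_j$ such that
\[
-3\le\varepsilon_j\le10\ln Q\qquad\text{and}\qquad\|V\varepsilon\|_\infty\le100\,(\ln Q+2)^2\,\gamma_2(V)\enspace.
\]
\end{lemma}

\begin{proof}
Put $\kappa=1/(10\ln Q+20)$. Write $V=XY$, where the columns $Y_j$ have norm at most $\kappa$ and the rows of $X$ have norm at most $\gamma_2(V)/\kappa$. Let $F$ consist of the unit vectors along the nonzero rows of $X$ and the nonzero columns of $Y$, with both signs.

Opportunities for switch $j$ before time $\nu_j-3$ are ignored. Let $J$ be the set of switches not yet executed. For $j\in J$, let $\omega_j$ be the time from $\nu_j-3$ to the last opportunity at which $j$ waited, or $0$ if there is none. Define
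\[
M=\Big(\Id+\sum_{j\in J}Y_jY_j^\top\Big)^{-1},\qquad w=M\Big(\sum_{j\notin J}\varepsilon_jY_j+\sum_{j\in J}\omega_jY_j\Big),
\]
\[
\Phi=\sum_{f\in F}\exp\Big(\frac{\ip fw}{10}-2f^\top Mf\Big)+\sum_{j\in J}\exp\Big(\frac{\omega_j}{10}\Big).
\]
Initially $w=0$ and $\Phi\le Q$. Since $0\le f^\top Mf\le1$, the invariant $\Phi\le Q$ implies
\begin{equation}\label{eq:inv}
|\ip fw|\le1/\kappa\ \ (f\in F),\qquad|\ip{Y_j}w|\le1,\qquad\omega_j\le10\ln Q\ \ (j\in J)\enspace.
\end{equation}
The rule is to take an option that does not increase $\Phi$. We show that one exists.

Let $j\in J$ get an opportunity at time $\nu_j-3+\omega_j+a$, where $0\le a\le1$. Let $M'$ be the matrix $M$ for $J\setminus\{j\}$, and put $v=M'Y_j$ and $s=1+\ip{Y_j}v$. Then $\|v\|_2\le1$ and $1\le s\le2$. The Sherman--Morrison formula gives $M'=M+vv^\top/s$ and $MY_j=v/s$.
\begin{description}
\item[Wait] The value $\omega_j$ grows by $a$, and $w$ becomes $w+\alpha v$ with $\alpha=a/s\in[a/2,1]$.
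\item[Switch] Now $\varepsilon_j=\omega_j+a-3$, and $M$ becomes $M'$. The new vector $w'$ satisfies $M'^{-1}(w'-w)=(\varepsilon_j-\omega_j+\ip{Y_j}w)Y_j$. So $w'=w-\beta v$ with $\beta=3-a-\ip{Y_j}w$, and $\beta\in[1,4]$ by~\eqref{eq:inv}.
\end{description}

Average the two options, giving weight $\pi=\alpha/(\alpha+\beta)\ge a/10$ to the switch. The term $\exp(\omega_j/10)$ is multiplied on average by $(1-\pi)e^{a/10}\le1$. The coefficient of $v$ in the change of $w$ has mean $0$ and second moment $\alpha\beta\le20\pi$. Let $f\in F$ and $h=\ip fv\in[-1,1]$. The term of $f$ is multiplied on average by at most
\begin{align*}
&(1-\pi)e^{\alpha h/10}+\pi e^{-\beta h/10}e^{-h^2}\\
&\qquad=\big[(1-\pi)e^{\alpha h/10}+\pi e^{-\beta h/10}\big]-\pi e^{-\beta h/10}(1-e^{-h^2})\\
&\qquad\le1+\frac{\pi h^2}5-\frac{\pi h^2}3\ \le\ 1\enspace.
\end{align*}
Here we used $e^x\le1+x+x^2$ for $|x|\le1$, as well as $1-e^{-h^2}\ge h^2/2$ and $e^{-2/5}\ge\frac23$. So one of the options does not increase $\Phi$.

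By~\eqref{eq:inv}, every switch is executed, with $\varepsilon_j$ in the stated range. At the end $J=\emptyset$, so $w=Y\varepsilon$ and $\|V\varepsilon\|_\infty=\|Xw\|_\infty\le\gamma_2(V)/\kappa^2$.
\qed
\end{proof}

\subsection{Safety of the Full System}
\label{subsec:full}

\begin{theorem}[Safe Parallel Composition]\label{thm:lower}
Every plant $B\in\R^{n\times m}$ and every margin $\eta\in(0,\frac12]$ satisfy
\[
\Delta(B)\ge\frac{c}{\log^7(2mn/\eta)\,\sqrt{\Lambda(B)}}\enspace.
\]
The controllers also keep every surplus $z_i$ bounded, so each pump delivers its duty cycle in the long run.
\end{theorem}

\begin{proof}
Let $P$ be the least power of two above $C_0(2mn/\eta)^3$, for a large absolute constant $C_0$. Then $L=O(\log(2mn/\eta))$. Under our normalization, we have to keep $\|x\|_\infty=O(L^7)$. Every finite run extends to one in which time diverges, so we consider only such runs.

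Put $K=2\lceil10\ln(2P^2)\rceil+8=O(L)$. Divide time into \emph{blocks}, each of which consists of $P$ \emph{slots} of length $K$. Each block will start with $u=u^*$ and with a surplus $z^0$ such that $\|z^0\|_\infty\le K\eta P/2$. We choose $u^*$ as the initial state, so this holds for the first block. We measure time from the start of the current block.

\emph{The controllers.} They compute $z^0$ from the history and take the schedule $y$ of Lemma~\ref{lem:block} for $d=z^0/K$. Each pair $j=(i_j,h_j)$ for which $\sigma_j=y_{i_j}(h_j)-y_{i_j}(h_j-1)$ is nonzero is a switch, with nominal time $\nu_j=K(h_j-\frac12)$. Its opportunities are the invocations of controller $i_j$. Suppose that every switch is executed within its slot, at time $\nu_j+\varepsilon_j$. Then for $h=0,\dots,P$,
\begin{equation}\label{eq:surplus}
z(Kh)=\Big(1-\int_0^h\mu\Big)z^0+KE(h)+D(h),\qquad D_i(h)=-\sum_{j:\ i_j=i,\ h_j\le h}\sigma_j\varepsilon_j\enspace.
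\end{equation}
Let $V$ be the matrix that maps $\varepsilon$ to the list of all $BD(h)$ and $D(h)$ for $1\le h\le P$. The controllers follow the rule of Lemma~\ref{lem:jitter} for $V$. Here $Q\le2(n+m)P+3mP\le2P^2$, so every switch does fall within its slot.

\emph{The jitter.} Let $\hat B$ be $B$ stacked on the $m\times m$ identity. By Lemma~\ref{lem:minors}(i), $\gamma_2(\hat B)=O(L)$. The entry of $V$ in row $(r,h)$ and column $j$ is $-\sigma_j\hat b_{r i_j}$ times the indicator of $h_j\le h$. This indicator is the inner product of two $0/1$ vectors indexed by dyadic intervals: one marks the dyadic partition of $\{1,\dots,h\}$, and the other marks the intervals that contain $h_j$. Each has at most $L+1$ ones. Taking tensor products gives $\gamma_2(V)\le(L+1)\gamma_2(\hat B)=O(L^2)$. By Lemma~\ref{lem:jitter}, both $\|BD(h)\|_\infty$ and $\|D(h)\|_\infty$ are $O(L^4)$.

\emph{The next block.} The block ends with $u=u^*$ and surplus $z^1=KE(P)+D(P)$. Since $L^4=O(P^{1/6})$, Lemma~\ref{lem:block}(b) gives
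\[
\frac{\|z^1\|_\infty}{KP}=O\big(L^4\sqrt{m/P}\big)=O\big(\sqrt m\,P^{-1/3}\big)\le\frac\eta2
\]
if $C_0$ is large. So the next block starts as required, and $z$ stays bounded. Moreover $\|Bz^1\|_\infty=O(L^7)$ by Lemma~\ref{lem:block}(a), with a bound that does not depend on $z^0$.

\emph{The levels.} Every block thus starts with $\|Bz^0\|_\infty=O(L^7)$. By~\eqref{eq:surplus}, $\|x\|_\infty=O(L^7)$ at all slot boundaries. Within slot $h$, the surplus of a pump that does not switch is linear. So $x$ differs from the linear interpolation of its boundary values by at most $K\load(y(h)-y(h-1))=O(L^5)$.
\qed
\end{proof}

\begin{example}[A logarithmic factor is needed]
Let the rows of $B$ be all $n=2^m$ sign vectors, so that $\|Bz\|_\infty=\|z\|_1$. With duty cycles $\frac12$ and no invocation before time $1$, we get $R(B)\ge m/2$. Hadamard's inequality gives $\sqrt{\Lambda(B)}\le m^{3/4}$. So the exponent $7$ in Thm.~\ref{thm:lower} cannot be lowered below $\frac14$.
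\end{example}

\subsection{Composition Laws}
\label{subsec:laws}

We return to arbitrary plants and write $\ell=\log(2mn/\eta)$. The first law uses only the bounds of the components.

\begin{theorem}[Four-Thirds Law]\label{thm:43}
Every plant satisfies
\[
\Delta(B)\ge c\,\ell^{-7}\Big(\sum_{i=1}^m\Delta_i^{-4/3}\Big)^{-3/4}.
\]
Conversely, for all $\Delta_1,\dots,\Delta_m>0$, there is a plant with fewer than $2m$ tanks that has these component bounds and satisfies $\Delta(B)\le C\big(\sum_i\Delta_i^{-4/3}\big)^{-3/4}$.
\end{theorem}

\begin{proof}
Let $s_i=\|b_i\|_\infty=\theta/\Delta_i$, as in Example~\ref{ex:one}. In~\eqref{eq:Lambda}, we have $|\ip{\varphi}{b_i}|\le s_i$, and $|\det B_{I,S}|\le k^{k/2}\prod_{i\in S}s_i$ by Hadamard's inequality. By the inequality of arithmetic and geometric means,
\[
\Lambda(B)\le\max_{k}\max_{|S|=k}\Big(k\prod_{i\in S}s_i^{4/(3k)}\Big)^{3/2}\le\Big(\sum_is_i^{4/3}\Big)^{3/2}.
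\]
Thm.~\ref{thm:lower} gives the first claim.

For the converse, take a Hadamard matrix whose order $n$ is the least power of two with $n\ge m$. Let $b_i$ be its $i$-th column multiplied by $s_i=\theta/\Delta_i$. Then $\|Bz\|_\infty^2\ge\frac1n\|Bz\|_2^2=\sum_is_i^2z_i^2$. Let $\varphi$ select any one tank. Lemma~\ref{lem:attack} with $\lambda_i=s_i^2$ and $g_i=s_i$ gives $\sum_is_i^{4/3}\le24R(B)^{4/3}$.
\qed
\end{proof}

\paragraph{Algebraic properties.}
The operation $(\Delta_\alpha,\Delta_\beta)\mapsto(\Delta_\alpha^{-4/3}+\Delta_\beta^{-4/3})^{-3/4}$ is commutative and associative. The timing budget of a system can therefore be computed one component at a time and in any order. The factor $c\,\ell^{-7}$ is applied once, when the controllers of the complete system are constructed.

\medskip
The second law uses the structure of the plant. In a \emph{tank network}, the volume of tank $r$ may deviate from its set point by at most $c_r$. Pump $i$ moves $f_i$ units per unit of time, either from one tank to another or between a tank and the outside. Thus $b_{ri}=\pm f_i/c_r$ if pump $i$ touches tank $r$, and $b_{ri}=0$ otherwise.

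\begin{theorem}[Law for Tank Networks]\label{thm:net}
Consider a tank network in which no two pumps join the same pair of tanks. Put
\[
\Gamma=\max_r\bigg(\max_{i\text{ touches }r}\frac{f_i^2}{c_r^2}\ +\sum_{i\text{ joins }r\text{ and }r'}\frac{f_i^2}{c_rc_{r'}}\bigg).
\]
Then $c\,\ell^{-7}/\sqrt\Gamma\le\Delta(B)\le C/\sqrt\Gamma$.
\end{theorem}

\begin{proof}
Let $\det B_{I,S}\ne0$. Then there is a bijection $\pi:S\to I$ such that pump $i$ touches tank $\pi(i)$. Incidence matrices of directed graphs are totally unimodular, so $|\det B_{I,S}|=\prod_{i\in S}|b_{\pi(i),i}|$. By the inequality of arithmetic and geometric means, the corresponding term of~\eqref{eq:Lambda} is at most
\[
\sum_{i\in S}|b_{\pi(i),i}|\,|\ip{\varphi}{b_i}|\ \le\ \sum_r|\varphi_r|\sum_{i\in S}|b_{\pi(i),i}|\,|b_{ri}|\ \le\ \Gamma\enspace.
\]
The last step holds because at most one $i$ has $\pi(i)=r$, and every other nonzero term of the inner sum belongs to a pump that joins $r$ and $\pi(i)$. So $\Lambda(B)\le\Gamma$, and Thm.~\ref{thm:lower} gives the left inequality.

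For the right inequality, fix a tank $r$. By Example~\ref{ex:one}, $R(B)\ge f_i/(2c_r)$ for each pump $i$ that touches $r$. Let $S$ be the set of pumps $i$ that join $r$ to another tank $r_i$, and suppose that it is nonempty. Put $\gamma_i=f_i^2/(c_rc_{r_i})$ and $\gamma=\sum_{i\in S}\gamma_i$. The tanks $r_i$ are distinct, so for $z$ supported on $S$,
\[
\|Bz\|_\infty^2\ge\sum_{i\in S}\frac{\gamma_i}{\gamma}\cdot\frac{f_i^2}{c_{r_i}^2}\,z_i^2\enspace.
\]
Let $\varphi$ select tank $r$. In Lemma~\ref{lem:attack} we then have $\lambda_ig_i^2=\gamma_i^3/\gamma$, so $\gamma^{2/3}\le24R(B)^{4/3}$. Hence $\Gamma=O(R(B)^2)$.
\qed
\end{proof}

\begin{example}[Hub with large outer tanks]
For the hub, $\Gamma=m+1$, so the bound of Example~\ref{ex:hub2} is tight up to the logarithmic factor. If the outer tanks are made $v\ge1$ times larger, then $\Gamma=1+m/v$. Storage in the outer tanks therefore buys slower controllers, although it changes none of the component bounds $\Delta_i$.
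\end{example}

\paragraph{Outlook.}
The same controllers work for leaking tanks, where $x_r'=-a_rx_r+(Bz')_r$ with $a_r\ge0$. Integration by parts gives $x_r(t)=(Bz(t))_r-\int_0^ta_re^{-a_r(t-s)}(Bz(s))_r\,ds$. So the excursion guaranteed by Thm.~\ref{thm:lower} at most doubles.

\section{Related Work}
\label{sec:related}

The model and the question come from~\cite{LMBT}, which builds on the composition operator of~\cite{LBT}. Other compositional methods for $\dL$ use contracts between components~\cite{Mueller} or communication channels~\cite{Brieger}. These works give proof rules for given controllers. They do not ask how the best achievable timing bound behaves under composition.

Constant-rate multi-mode systems were studied by Alur, Trivedi and Wojtczak~\cite{ATW}, and with uncertain rates and clocked switching in~\cite{AFMT}. Nilsson and Ozay~\cite{NO} coordinate large numbers of switched devices. The chairman assignment problem~\cite{Tijdeman,AHMP} and proportionate fair scheduling~\cite{BCPV} round fractional rates to discrete schedules. Cup games~\cite{Kuszmaul} add an adversary who fills the tanks. In all these models, one decision maker sets all actuators at once. Example~\ref{ex:hub2} shows that giving this up can cost a polynomial factor. Work on aperiodic sampling~\cite{Hetel} does treat uncertain timing, but it mainly concerns the stability of a given feedback law. We know of no earlier near-tight bound for on/off controllers that are scheduled independently.

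Our techniques come from discrepancy theory. Without the factor $k$ and the product over $S$, formula~\eqref{eq:Lambda} is the determinant bound of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. Matou\v sek~\cite{Matousek} proved that this bound gives the hereditary discrepancy up to logarithmic factors, and~\eqref{eq:main} is an analogue of his theorem for parallel controllers. The estimate of $\gamma_2$ by minors in Lemma~\ref{lem:minors} is due to~\cite{MNT}. Restricted invertibility was used for discrepancy lower bounds in~\cite{NTZ}, and volume estimates for partial colorings in~\cite{DNTT}. The directions in Lemma~\ref{lem:jitter} are those of the Gram--Schmidt walk~\cite{BDGL} in its regularized form~\cite{HSSZ}, and the exponential potential goes back to Spencer~\cite{Spencer}. The new ingredients are the scheduler of Lemma~\ref{lem:attack}, the quantity $\Lambda$, the rounding of bundles across time scales, and the rule that turns adversarial delays into balanced choices.

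\section{Conclusion}
\label{sec:conclusion}

For constant-rate plants with on/off actuators and duty cycles in $[\eta,1-\eta]$, we determined how slow parallel reactive controllers may be, up to a factor $O(\log^7(2mn/\eta))$. Under arbitrary interference, the minimum law gives way to a four-thirds law. In tank networks without parallel pumps, it gives way to a local sum of squares. The impossibility results hold with absolute constants and for all controllers.

Several questions remain. The logarithmic factor is large, so the gain of our controllers over independent ones is asymptotic. Its true exponent lies between $\frac14$ and $7$, and we do not know whether it must depend on $\eta$. The quantity $\Gamma$ is easy to compute, but we do not know whether $\Lambda$ can be approximated efficiently in general. Finally, our controllers share global information and are described mathematically. It would be useful to obtain the law for tank networks with local controllers whose contracts can be checked in a $\dL$ theorem prover.

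\end{document}
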